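# A Short Stability Proof for Event-Triggered Control of Spacecraft Rendezvous

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the stabilization theorem of Del Carro, Portilla, Seuret and Vazquez for event-triggered rendezvous with saturated impulses and bounded disturbances. From a solution of certain Linear Matrix Inequalities (LMIs) with an invertible slack matrix, that theorem produces a controller, an estimate of the basin of attraction, and an attractor for the solutions starting in that estimate. We evaluate each LMI on an explicit vector, leaving one component free. Two choices of this component give a contraction inequality for a continuous, positive definite function, and every conclusion follows by iteration. The argument needs no positive definiteness of the original switched Lyapunov function. It applies to the non-strict LMIs as stated, and to any choice of mode on the switching surface.

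**Keywords:** Spacecraft rendezvous, Event-triggered control, Input saturation, Linear Matrix Inequalities

## Nomenclature

| Symbol | Meaning |
|---|---|
| $x,\ u,\ w$ | relative state, commanded impulse, disturbance |
| $n,\ T$ | mean motion, sampling period |
| $\bar u$ | saturation level |
| $\mu$ | decay parameter |

## 1 Introduction

A chaser approaching a target on a circular orbit is commonly described by the Hill–Clohessy–Wiltshire (HCW) equations [2]. Its thrusters deliver limited impulses and should be fired sparingly. Event-triggered control [3] suits this situation because the state determines when to act. Del Carro, Portilla, Seuret and Vazquez [1] design a feedback gain and a quadratic firing rule together, by solving LMIs offline. Their main result, [1, Theorem 1], guarantees regional convergence to the target without noise, and to a neighborhood of it under bounded noise.

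Several earlier results lie behind that theorem. The closest is due to Seuret and Tarbouriech [4, Theorem 1], who treat a saturated system with bounded noise and no switching, using strict LMIs. Saturation is handled in both papers by the generalized sector condition [5, 6]. Slack matrices in discrete-time stability LMIs go back to de Oliveira, Bernussou and Geromel [7], and Daafouz, Riedinger and Iung [8] use them with one inequality for each pair of modes. For switched linear systems and positive definite Lyapunov matrices, Ahmadi, Jungers, Parrilo and Roozbehani [9, Corollary 3.5] observe that such families of inequalities make the maximum of the quadratic forms a common Lyapunov function.

The only earlier proof of [1, Theorem 1] that we know is the original one. It works with a piecewise quadratic function $V$, which may be discontinuous. It treats in turn the positive definiteness of $V$, its decrease, and the invariance of the attractor. The first of these steps invokes a strict LMI, although the statement assumes only non-strict ones.

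In this work, the theorem is deduced from a single scalar inequality containing a free vector. One value of that vector bounds both Lyapunov forms at the next state. A second value bounds the Euclidean norm of the next state, which makes the positivity step unnecessary. The maximum of these three quantities is continuous and positive definite by construction, so convergence and invariance follow from one recursion. The proof relies on no external result.

Section 2 recalls the model and the objectives, and Section 3 the switching law. Section 4 contains the theorem, its proof and a comparison with the original argument. Section 5 concludes.

**Notations:** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathrm{He}(H)=H+H^\top$, and $H^{-\top}=(H^{-1})^\top$. The $\ell$-th row of $Z$ is $(Z)_\ell$, and $\ast$ marks a block determined by symmetry. The symbols $\succeq0$ and $\succ0$ mean positive semidefinite and positive definite. To *evaluate* $N\succeq0$ at a vector $v$ is to write down $v^\top Nv\ge0$.

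## 2 Problem statement

### 2.1 Sampled HCW model with saturated impulses

Let $x\in\mathbb R^6$ collect the position and velocity of the chaser relative to the target. With velocity impulses applied at multiples of $T$, the sampled dynamics are

$$
x^+=Ax+B\,\mathrm{sat}(u)+B_ww, \tag{1}
$$

where $\mathrm{sat}$ clips each component to $[-\bar u,\bar u]$, with $\bar u>0$. Here $A=e^{A_cT}$, $B=AB_c$ and $B_w=\int_0^Te^{A_c\tau}\,\mathrm d\tau\,[\,0\ \ B_c\,]$, with

$$
A_c=\begin{bmatrix}0&I\\ \mathrm{diag}(3n^2,0,-n^2)&2nJ\end{bmatrix},\qquad
J=\begin{bmatrix}0&1&0\\-1&0&0\\0&0&0\end{bmatrix},\qquad
B_c=\begin{bmatrix}0\\I\end{bmatrix}.
$$

The proof does not use this structure. From now on, $A,B_w\in\mathbb R^{n_x\times n_x}$ and $B\in\mathbb R^{n_x\times n_u}$ are arbitrary.

### 2.2 Control objectives

Two sets are sought. The first is a neighborhood of the origin from which all undisturbed solutions converge to the origin. The second is an attractor: a forward invariant set that every disturbed solution starting in the first set approaches, in the sense that its distance to the attractor tends to zero.

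## 3 State-dependent switching model

**Assumption 1.** For some $\lambda>0$, the disturbance takes all its values in $\Omega_\lambda=\{w:\|w\|^2\le\lambda\}$.

The control law of [1] is $u=\sigma(x)Kx$. For a symmetric matrix $M$, the thrusters are off ($\sigma=0$) when $x^\top Mx>0$ and on ($\sigma=1$) when $x^\top Mx<0$. Either value is allowed when $x^\top Mx=0$. Thus $\sigma:\mathbb R^{n_x}\to\{0,1\}$ is any function such that

$$
(1-2\sigma(x))\,x^\top Mx\ge0\qquad\text{for all }x. \tag{2}
$$

Since $\mathrm{sat}(0)=0$, the closed loop is

$$
x^+=Ax+\sigma(x)B\,\mathrm{sat}(Kx)+B_ww. \tag{3}
$$

## 4 Event-triggered control design

### 4.1 Preliminary lemma

We need one fact about saturation, the scalar form of the sector condition of [5, 6].

**Lemma 1.** *If $u,z\in\mathbb R$ and $|z|\le\bar u$, then $(\mathrm{sat}(u)-u)(\mathrm{sat}(u)+z)\le0$.*

*Proof.* The first factor vanishes if $|u|\le\bar u$. If $u>\bar u$, it is negative and the second factor is $\bar u+z\ge0$. If $u<-\bar u$, it is positive and the second factor is $z-\bar u\le0$. $\square$

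### 4.2 Main result

The following is [1, Theorem 1], with invariance and a convergence rate made explicit. We correct two misprints in its statement: $Z$ in the first LMI is read as $Z_i$, as in the original proof, and $S,Y,Z_i$ have the sizes that the blocks require. Invertibility of $H$ is presupposed in [1], where $H^{-1}$ defines the controller (see also Remark 2).

**Theorem 1.** *Let Assumption 1 hold and fix $\mu\in(0,1)$. Consider a scalar $\varepsilon>1$, symmetric matrices $W_0,W_1,Q\in\mathbb R^{n_x\times n_x}$, a diagonal matrix $S\succ0$ of size $n_u$, matrices $Y,Z_0,Z_1\in\mathbb R^{n_u\times n_x}$, and an invertible $H\in\mathbb R^{n_x\times n_x}$. Put $\mathcal Q_i=(1-2i)Q$ and $\gamma=\lambda\varepsilon/\mu$. Suppose that, for all $i,j\in\{0,1\}$ and $\ell=1,\dots,n_u$,*

$$
\Phi_{i,j}=\begin{bmatrix}
\mathrm{He}(H)-W_j-\gamma B_wB_w^\top&-AH^\top-iBY&-iBS\\
\ast&(1-\mu)W_i-\mathcal Q_i&i(Y+Z_i)^\top\\
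\ast&\ast&2iS
\end{bmatrix}\succeq0, \tag{4}
$$

$$
\Psi_{i,\ell}=\begin{bmatrix}W_i-\mathcal Q_i&(Z_i)_\ell^\top\\ \ast&\bar u^2\end{bmatrix}\succeq0. \tag{5}
$$

*Set $K=YH^{-\top}$, $M=H^{-1}QH^{-\top}$ and $P_i=H^{-1}W_iH^{-\top}$. For any $\sigma$ satisfying (2), define*

$$
V(x)=x^\top P_{\sigma(x)}x,\qquad
\mathcal A_1=\{x:V(x)\le1\},\qquad
\mathcal A_\varepsilon=\{x:V(x)\le\varepsilon^{-1}\}.
$$

*Then both sets are forward invariant for (3), and the following hold.*

*C1) If $w\equiv0$, the origin is locally exponentially stable, and $\mathcal A_1$ is a neighborhood of it contained in its basin of attraction. For $x_0\in\mathcal A_1$ and $k\ge1$,*

$$
\|x_k\|^2\le2\|H\|(1-\mu)^kV(x_0).
$$

*C2) For every disturbance sequence in $\Omega_\lambda$ and every $x_0\in\mathcal A_1$, one has $\limsup_kV(x_k)\le\varepsilon^{-1}$ and $\mathrm{dist}(x_k,\mathcal A_\varepsilon)\to0$.*

*Proof.* Let $c=2\|H\|$ and

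$$
U(x)=\max\{x^\top P_0x,\ x^\top P_1x,\ \|x\|^2/c\}.
$$

This function is continuous and $U\ge V$. We show that

$$
U(x^+)\le\rho:=(1-\mu)V(x)+\|w\|^2/\gamma\qquad\text{for all }x\in\mathcal A_1, \tag{6}
$$

and then iterate.

*Step 1: Proof of (6).* For any $x$, put $i=\sigma(x)$, $\xi=H^{-\top}x$ and $z=Z_i\xi$. Then $Y\xi=Kx$ and $\xi^\top W_i\xi=V(x)$, while $\xi^\top\mathcal Q_i\xi\ge0$ by (2). Evaluating (5) at $(\xi,-z_\ell/\bar u^2)$ gives

$$
z_\ell^2/\bar u^2\le\xi^\top(W_i-\mathcal Q_i)\xi\le V(x).
$$

Hence $V\ge0$ everywhere, and $|z_\ell|\le\bar u$ when $x\in\mathcal A_1$.

Now let $x\in\mathcal A_1$ and $\phi=\mathrm{sat}(Kx)-Kx$, so that

$$
(AH^\top+iBY)\xi+iB\phi=x^+-B_ww,\qquad (Y+Z_i)\xi+\phi=\mathrm{sat}(Kx)+z.
$$

For any $p\in\mathbb R^{n_x}$ and $j\in\{0,1\}$, evaluating (4) at $(p,\xi,S^{-1}\phi)$ therefore gives

$$
\begin{aligned}
p^\top W_jp+2p^\top(x^+-H^\top p)\le{}&(1-\mu)V(x)-\xi^\top\mathcal Q_i\xi\\
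&+2w^\top B_w^\top p-\gamma\|B_w^\top p\|^2\\
&+2i\,\phi^\top S^{-1}(\mathrm{sat}(Kx)+z).
\end{aligned}
$$

On the right, the first line is at most $(1-\mu)V(x)$. The second is at most $\|w\|^2/\gamma$, because $\|w-\gamma B_w^\top p\|^2\ge0$. The third is nonpositive by Lemma 1, because $S$ is diagonal and positive. Thus

$$
p^\top W_jp+2p^\top(x^+-H^\top p)\le\rho\qquad\text{for all }p\text{ and }j. \tag{7}
$$

We make two choices in (7).

- Take $p=H^{-\top}x^+$. The second term vanishes, so $(x^+)^\top P_jx^+\le\rho$ for $j=0,1$.
- Take $p=x^+/c$ and $j=\sigma(H^\top p)$. The first term is $V(H^\top p)\ge0$. The second is at least $2c\|p\|^2-2\|H\|\|p\|^2=\|x^+\|^2/c$. So $\|x^+\|^2/c\le\rho$.

Together these bounds are (6).

*Step 2: Iteration.* Put $\delta=0$ if $w\equiv0$ and $\delta=\varepsilon^{-1}$ otherwise, so that $\|w_k\|^2/\gamma\le\mu\delta$. For $x_k\in\mathcal A_1$, (6) gives

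$$
V(x_{k+1})\le U(x_{k+1})\le(1-\mu)V(x_k)+\mu\delta.
$$

The right side is a convex combination of $V(x_k)$ and $\delta\le\varepsilon^{-1}<1$. Hence $\mathcal A_1$ and $\mathcal A_\varepsilon$ are forward invariant, and by induction

$$
U(x_k)\le\delta+(1-\mu)^k\,(V(x_0)-\delta)\qquad\text{for }x_0\in\mathcal A_1,\ k\ge1. \tag{8}
$$

For $\delta=0$, (8) gives the bound in C1. The rest of C1 follows from $V(x)\le\max_j\|P_j\|\,\|x\|^2$.

For either value of $\delta$, (8) shows that $(x_k)$ is bounded and that $\limsup_kV(x_k)\le\limsup_kU(x_k)\le\varepsilon^{-1}$. Since $U$ is continuous, every limit point of $(x_k)$ lies in $\{U\le\varepsilon^{-1}\}\subseteq\mathcal A_\varepsilon$. This proves C2. $\square$

### 4.3 Discussion on Theorem 1

#### 4.3.1 Comparison with the original proof

The proof in [1] starts from the increment of $V$ and builds up to the LMIs. It introduces S-procedure multipliers, forms a $4\times4$ block matrix, adds a Finsler-type identity, and applies congruences and Schur complements. The case $p=H^{-\top}x^+$, $j=\sigma(x^+)$ of (7) is that calculation run backwards on one vector. The resulting bound $V(x^+)\le(1-\mu)V(x)+\mu\varepsilon^{-1}$ already appears in Step 3 of [1], where it is used for invariance. Iterating such a bound is standard in input-to-state stability [10].

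A bound on $V$ alone leaves two matters to settle, and keeping $p$ and $j$ free disposes of both.

First, small values of $V$ must force the state to be small. In [1] this comes from $W_i-\mathcal Q_i\succ0$, whereas the leading block of (5) gives only $W_i-\mathcal Q_i\succeq0$. The choice $p=x^+/c$ bounds the state directly, with no strictness.

Second, $V$ may jump across the switching surface, so an asymptotic bound on $V(x_k)$ does not by itself place the limit points in $\mathcal A_\varepsilon$. Bounding both quadratic forms, as in [9], lets us work with the continuous function $U$.

#### 4.3.2 Two complements

Neither of the following remarks is used in the proof. The first recovers, under the non-strict LMIs, the positivity property pointed out in [1, Remark 3].

**Remark 1.** *Under the hypotheses of Theorem 1, if $A$ is invertible, as it is in the HCW model, then $\mathcal A_1$ is bounded and $V$ is positive definite.*

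For $x\in\mathcal A_1$ and $w=0$, (6) gives $\|x^+\|\le\sqrt c$. By (3),

$$
\|x\|\le R:=\|A^{-1}\|\left(\sqrt c+\sqrt{n_u}\,\bar u\,\|B\|\right),
$$

and $R$ does not depend on $\sigma$. Now fix $x\ne0$ and redefine $\sigma$ to equal $\sigma(x)$ along the ray through $x$. This preserves (2) and the value $V(x)$. For every $t>V(x)$, the point $x/\sqrt t$ lies in the corresponding set $\mathcal A_1$, so $\|x\|^2\le R^2t$. Hence $V(x)\ge\|x\|^2/R^2$.

**Remark 2.** *If $(A,B)$ is controllable, the other hypotheses of Theorem 1 imply that $H$ is invertible.*

Suppose $Hp=0$. Adding the leading blocks of (5) for $i=0,1$ gives $W_0+W_1\succeq0$, so $p^\top W_jp\ge0$ for some $j$. The quadratic form of $\Phi_{i,j}\succeq0$ is then nonpositive at $(p,0,0)$, so this vector lies in its kernel for $i=0,1$. The second block row with $i=0$ gives $HA^\top p=0$, and the third with $i=1$ gives $B^\top p=0$. Repeating the argument with $A^\top p$ yields $B^\top(A^\top)^kp=0$ for all $k\ge0$, hence $p=0$.

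## 5 Conclusions

The stabilization theorem of [1] follows from inequality (7), used at two vectors and then iterated. The proof covers the non-strict LMIs and every choice of mode on the switching surface, and it gives an explicit decay rate. The LMIs, the controller and the two sets are those of [1], so the designs and simulations reported there are unaffected.

## Declaration of Use of Artificial Intelligence

This paper, including its proofs, was written by an AI system.
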